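# SGD at the Edge of Stability: The Sharpness Gap Reverses at Large Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Liao, Kolomvaki and Kyrillidis (2026) predict that mini-batch SGD at the edge of stability holds the sharpness below $2/\eta$ by $\Delta_0=\eta\beta\sigma_u^2/(4\alpha)$. They assume a decorrelation property, and that the sharpness gradient lies in the kernel of the Hessian. We determine how far this prediction survives without these hypotheses, in the scaling regime of their paper.

For every positive semidefinite Hessian that violates the kernel condition, large-batch SGD has gap asymptotic to $-\Delta_0$. The predicted magnitude is right, but the sharpness sits *above* $2/\eta$. If the Hessian is positive definite and of size $\lambda$ off its top eigenvector, the sign changes at $\Delta_0\asymp\lambda$. For noise along the top eigenvector, the prediction is asymptotically correct if and only if $\lambda\ll\Delta_0\ll\alpha/\lambda$. We also prove an exact formula for the gap under any noise covariance. As $\sigma_u\to0$, it gives phase transitions in an explicit temperature $T$: the gap has order $-\sigma_u^2$ for $T<1/2$, order $-\sigma_u^{1/T}$ for $1/2<T<1$, and order $+\sigma_u^{1/T}$ for $T>1$. A loss with two parameters and four samples realizes every regime.

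## 1 Introduction

**Motivation.** Gradient descent (GD) with step size $\eta$ tends to drive the sharpness $S(\theta)=\lambda_{\max}(\nabla^2L(\theta))$ up to $2/\eta$ (Cohen et al., 2021). Damian et al. (2023) explained why it stops there: oscillation along the top eigenvector produces a force along $-\nabla S$. Liao et al. (2026) added gradient noise to this mechanism and obtained

$$
\Delta S:=\frac2\eta-\mathbb E S\;\approx\;\Delta_0:=\frac{\eta\beta\sigma_u^2}{4\alpha}. \tag{1}
$$

Here $\alpha$ is the rate of progressive sharpening, $\beta$ is the strength of self-stabilization, and $\sigma_u^2$ is the noise variance along the top eigenvector $u$. According to (1), noise always flattens, and the gap is proportional to $1/b$ at batch size $b$.

**Problem Statement.** Formula (1) rests on two hypotheses that the coupling theorem of Liao et al. does not need. One decouples the sharpness from the oscillation amplitude. The other is the *kernel condition* $H^\perp\nabla S^\perp=0$, where $H^\perp$ is the Hessian restricted to $u^\perp$. It is offered as an idealization of a nearly low-rank Hessian, so one would expect a small violation to cause a small relative error. We ask:

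> *How far can the kernel condition be relaxed, and what replaces the formula beyond that point?*

**Main Contributions.** We make no decorrelation assumption. We first take the scaling limit of SGD in the regime of Liao et al., and then average over long windows.

1. **Reversal of the Gap (Section 4.2).** If $H^\perp\succeq0$ and $H^\perp\nabla S^\perp\ne0$, then $\Delta S/\Delta_0\to-1$ as the batch size grows. Large-batch SGD is then sharper than GD.

2. **The Exact Range of Validity (Section 4.3).** If $H^\perp\succ0$ has size $\lambda$, the sign changes at a batch size of order $\eta\beta\sigma_{u,1}^2/(\alpha\lambda)$, where $\sigma_{u,1}^2$ is the single-sample variance. For noise along $u$, (1) holds exactly when $\lambda\ll\Delta_0\ll\alpha/\lambda$.

3. **An Exact Formula and Anomalous Exponents (Section 4.4).** We represent the gap through an exponential functional of a Gaussian process. Noise orthogonal to $u$ can change the exponent of $\sigma_u$ from $2$ to any value in $(0,1)\cup(1,2)$.

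4. **An Explicit Example (Section 5).** With $\eta,\alpha,\beta,\sigma_u$ held equal, $\Delta S/\Delta_0$ can be near $1$, near $-1$, or arbitrarily large with either sign.

## 2 Preliminaries

**Setup.** Let $L=\frac1n\sum_i\ell_i$ on $\mathbb R^{1+d}$. With independent mini-batches, SGD is

$$\theta_{j+1}=\theta_j-\eta(\nabla L(\theta_j)+\xi_j),\qquad \mathbb E[\xi_j\mid\theta_0,\dots,\theta_j]=0 .$$

The letters $c,C$ denote positive constants that may change from line to line. We write $f\asymp h$ for $ch\le f\le Ch$.

**Landscape quantities.** Fix a reference point $\theta^\star$ with $S(\theta^\star)=2/\eta$. Choose coordinates in which its top eigenvector $u$ is the first basis vector, and identify $u^\perp$ with $\mathbb R^d$. At $\theta^\star$ we have $\nabla S=\nabla^3L(u,u)$ (Damian et al., 2023). Write $\nabla S=\kappa u+\nabla S^\perp$ and put

$$\alpha=-\langle\nabla L,\nabla S\rangle,\qquad \beta=|\nabla S^\perp|^2,\qquad \delta=\sqrt{2\alpha/\beta},\qquad \epsilon=\eta\sqrt\alpha .$$

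**The predicted dynamics.** Write $\theta_j-\theta^\star=x_ju+v_j$ with $v_j\perp u$, and let $y_j=\langle\nabla S^\perp,v_j\rangle$. With frozen coefficients and $\kappa=0$, the predicted dynamics of Liao et al. are

$$
\begin{aligned}
x_{j+1}&=-(1+\eta y_j)x_j-\eta\langle u,\xi_j\rangle,\\
v_{j+1}&=v_j-\eta H^\perp v_j+\tfrac\eta2(\delta^2-x_j^2)\nabla S^\perp-\eta\xi_j^\perp .
\end{aligned}\tag{2}
$$

The sharpness is approximately $2/\eta+y_j$.

## 3 Two Balance Laws for the Gap

This section is heuristic, and no proof depends on it.

*Law 1: Balance of the second moment.* Stationarity of $x_j^2$ in (2) gives $2\eta\,\mathbb E[yx^2]+\eta^2\sigma_u^2\approx0$. If $y$ and $x^2$ are uncorrelated and $\mathbb Ex^2=\delta^2$, then $\mathbb Ey\approx-\eta\sigma_u^2/(2\delta^2)=-\Delta_0$. This is the argument of Liao et al.

*Law 2: Balance of the logarithm.* Suppose instead that $|x_j|$ stays near $\delta$. Stationarity of $\log|x_j|$ gives $\eta\,\mathbb Ey-\eta^2\sigma_u^2/(2\delta^2)\approx0$, so $\mathbb Ey\approx+\Delta_0$. Noise lowers the logarithm of the amplitude, and extra sharpness is needed to restore it.

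*Which law gives the gap.* Curvature $\lambda$ along $\nabla S^\perp$ damps the fluctuations of $|x_j|$ around $\delta$, while noise feeds them. Their relative variance has order $\Delta_0/\lambda$ as long as this is small. So Law 2 should apply whenever $\Delta_0\ll\lambda$. For any $\lambda>0$, this includes all sufficiently large batches.

## 4 Main Theoretical Results

We consider a family of problems with $d$ fixed, $\alpha,\beta>0$, and $\epsilon\to0$.

**Assumption 1 (Frozen Reference Point).** We have $\nabla L(\theta^\star)=-\frac{\delta^2}2\nabla S^\perp$. Moreover $H^\perp/\sqrt\alpha\to\Gamma\succeq0$ and $\nabla S^\perp/\sqrt\beta\to w$.

**Assumption 2 (Regularity).** At $\theta^\star$, $\|\nabla^3L\|\le C\sqrt\beta$, $|\kappa|\le C\epsilon\sqrt\beta$, and $|\nabla^3L(v,v')|\le C\epsilon\sqrt\beta|v||v'|$ for $v,v'\perp u$. For each $R$, $\nabla^3L$ is $C_R\eta\beta$-Lipschitz on the ball of radius $R\delta$ about $\theta^\star$.

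**Assumption 3 (Noise Scaling).** Uniformly for $\theta_j$ in each such ball, $\bar\xi_j=\eta\xi_j/(\delta\sqrt\epsilon)$ has bounded conditional fourth moment, and its conditional covariance converges to a constant matrix. The diagonal blocks of this matrix are $a^2$ along $u$ and $Q/2$ on $u^\perp$. The off-diagonal block is arbitrary.

Assumption 1 says that the projected gradient vanishes at $\theta^\star$. The orders of magnitude are those of Liao et al. In particular, their non-worst-case bound allows $\|H^\perp\|=O(\sqrt\alpha)$.

We measure curvature in units of $\sqrt\alpha$. In these units, **the prediction $\Delta_0$ is $a^2/2$, and the kernel condition is $\Gamma w=0$.** For sampling with replacement, $a^2$ and $Q$ are both proportional to $1/b$.

### 4.1 Diffusion Limit

**Definition 1 (Limiting Dynamics).** Let $W^0$ and $W$ be independent Brownian motions in $\mathbb R$ and $\mathbb R^d$. The process $Z=(X,V)$, with $Y=\langle w,V\rangle$, solves

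$$
dX=XY\,dt+a\,dW^0,\qquad dV=\big(-\Gamma V+(1-X^2)w\big)dt+Q^{1/2}dW. \tag{3}
$$

An *equilibrium* is an invariant probability measure $\mu$ of (3). The *window gap* and the *equilibrium gap* are

$$G_\tau=-\frac1\tau\int_0^\tau Y_t\,dt,\qquad g=g(\mu)=-\mathbb E_\mu Y .$$

**Theorem 1 (From SGD to the Limiting Dynamics).** *Let Assumptions 1–3 hold, and put $Z^\epsilon_j=((-1)^jx_j,\sqrt2v_j)/\delta$. If $Z^\epsilon_0\to Z_0$, then $Z^\epsilon_{\lfloor t/\epsilon\rfloor}$ converges in law to (3) on bounded time intervals. For each $\tau>0$, with $N=\lfloor\tau/\epsilon\rfloor$,*

$$\frac1{\sqrt\alpha}\Big(\frac2\eta-\frac1N\sum_{j<N}S(\theta_j)\Big)\ \Longrightarrow\ G_\tau .$$

*If $\Gamma\succ0$, equilibria exist, and the distance from $G_\tau$ to $\{g(\mu):\mu\text{ an equilibrium}\}$ tends to $0$ in probability as $\tau\to\infty$.*

The proof is in Appendix A. Each statement about $g$ below holds for every equilibrium. It therefore describes the time-averaged top eigenvalue of the true Hessian along SGD.

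### 4.2 Reversal of the Gap

To vary the batch size and the size of the violation separately, we fix $w$ and matrices $\Gamma_1,Q_1\succeq0$, and consider

$$\Gamma=\gamma\Gamma_1,\qquad Q=a^2Q_1,\qquad 0<\gamma\le1,\quad a>0. \tag{4}$$

Thus $\lambda=\sqrt\alpha\,\gamma$ is the scale of $H^\perp$, and $\varrho:=a^2/\gamma$ corresponds to $2\Delta_0/\lambda$.

**Theorem 2 (Reversal).** *Suppose that $\Gamma_1w\ne0$ and $X_0\ne0$. There are $c,C$, depending only on $\Gamma_1,Q_1,w,Z_0$, with the following property. If $\varrho\le c$ and $a^2\tau\ge1$, there is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le C(1+\gamma\tau)e^{-c/\varrho}$ and*

$$\mathbb E\left[\Big|\frac{G_\tau}{a^2/2}+1\Big|\,\mathbf 1_{\mathcal E}\right]\le C\Big(\sqrt\varrho+\frac1{\sqrt{a^2\tau}}\Big).$$

The proof is in Appendix B. As $\varrho\to0$, the ratio of the true gap to the predicted gap tends to $-1$ in probability, on all windows with $a^2\tau\to\infty$ and $\log(\gamma\tau)=o(1/\varrho)$. For GD, the same calculation gives $G_\tau=O(1/\tau)$. The Hessian may have a large kernel, and $w$ may be arbitrarily close to that kernel.

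### 4.3 The Exact Range of Validity

From now on $\Gamma\succ0$. Put $m=\Gamma^{-1}w$ and $\chi=\langle w,m\rangle$.

**Theorem 3 (Critical Batch Size).** *Consider (4) with $\Gamma_1\succ0$.*

1. *We have $(g+\operatorname{tr}\Gamma)(1+g/\chi)\ge a^2/2$, and both factors are positive. Hence $g>0$ when $a^2>2\gamma\operatorname{tr}\Gamma_1$.*
2. *There is $c=c(\Gamma_1,Q_1,w)>0$ such that $g\le-a^2/4$ when $a^2\le c\gamma$.*
3. *Let $Q_1=0$, and let $g_*>0$ solve $g_*(1+g_*/\chi)=a^2/2$. Then $g_*-\operatorname{tr}\Gamma\le g\le g_*$. Along any sequence of parameters $(\gamma,a)$ and equilibria,*
$$\frac g{a^2/2}\to1\quad\Longleftrightarrow\quad \frac{a^2}\gamma\to\infty\ \text{ and }\ a^2\gamma\to0 .$$

The proof is in Appendix C. Parts 1 and 2 locate the sign change up to a factor independent of $\gamma$. Part 3 proves (1) in the range $\lambda\ll\Delta_0\ll\alpha/\lambda$ with neither extra hypothesis, and shows that this range cannot be enlarged. Far above it, $g\sim a\sqrt{\chi/2}$, so the gap scales as $b^{-1/2}$.

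### 4.4 An Exact Formula and Anomalous Exponents

We now allow the noise on $u^\perp$ to be large compared with the noise along $u$. We compare (3) with the dynamics obtained by switching off self-stabilization.

**Definition 2 (Free Dynamics and Temperature).** Let $d\bar V=(w-\Gamma\bar V)dt+Q^{1/2}dW$ with $\bar V_0=v$. Define

$$A^v_t=\int_0^t\langle w,\bar V_s\rangle ds,\qquad k(t)=\int_0^t\langle w,e^{-\Gamma s}w\rangle ds,$$

$$I^v=\int_0^\infty e^{-2A_t^v}dt,\qquad J^v=\int_0^\infty k(t)e^{-2A^v_t}dt,\qquad T=\frac{\langle m,Qm\rangle}{2\chi}.$$

Let $F(z)=e^{-z^2/2}\int_0^ze^{t^2/2}dt$ be the rescaled Dawson function, and let $D=F'$.

The derivative $k'$ is the scaling limit of the normalized sharpness propagation factor $\beta_{s\to t}/\beta$ used by Damian et al. and Liao et al. The kernel condition would make it constant.

**Theorem 4 (Exact Gap Formula).** *For $\Gamma\succ0$, $Q\succeq0$, $a>0$ and every equilibrium $\mu$,*

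$$g=\mathbb E_\mu\big[X^2K(X/a,V)\big],\qquad K(z,v):=\mathbb E\Big[\frac{J^v}{I^v}\,D\Big(\frac z{\sqrt{I^v}}\Big)\Big].$$

The function $D$ is positive near $0$ and negative at infinity. Amplitudes small enough for noise to flip their phase lower the sharpness, and larger amplitudes raise it. The temperature decides which contribution wins.

**Theorem 5 (Phase Diagram).** *Fix $\Gamma\succ0$ and $Q\succeq0$. As $a\to0$, uniformly over equilibria:*

| Temperature | Gap | Mean sharpness |
|---|---|---|
| $T<1/2$ | $-g\asymp a^2$ | above $2/\eta$ |
| $T=1/2$ | $-g\asymp a^2\log(1/a)$ | above $2/\eta$ |
| $1/2<T<1$ | $-g\asymp a^{1/T}$ | above $2/\eta$ |
| $T=1$ | $g=o(a)$ | not determined |
| $T>1$ | $g\asymp a^{1/T}$ | below $2/\eta$ |

*If $Q=2T\Gamma$ with $T<1/2$, then*

$$\frac g{a^2/2}\longrightarrow-\frac1{1-2T}. \tag{5}$$

*If instead $a\to0$ and $Q\to0$ together, at any relative rate, then $g/(a^2/2)\to-1$.*

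Theorems 4 and 5 are proved in Appendices D and E. The condition $Q=2T\Gamma$ says that the noise covariance on $u^\perp$ is proportional to the Hessian there. It is automatic when $d=1$.

## 5 An Explicit Example

Fix $\eta$, a unit vector $w$, and $\Gamma\succeq0$. For vectors $z_i$ that sum to zero, define

$$L(x,v)=\frac{x^2}\eta+\frac\epsilon\eta\Big(\frac{\langle w,v\rangle(x^2-1)}{\sqrt2}+\frac{\langle v,\Gamma v\rangle}2\Big),\qquad \ell_i(\theta)=L(\theta)+\frac{\sqrt\epsilon}\eta\langle z_i,\theta\rangle .$$

At $\theta^\star=0$ and for small $\epsilon$, we have $\nabla S^\perp=\sqrt2\epsilon w/\eta$, $\alpha=\epsilon^2/\eta^2$, $\delta=1$, $\kappa=0$ and $H^\perp=\sqrt\alpha\,\Gamma$. The fourth derivative vanishes, and Assumptions 1–3 hold.

Near the origin, the stable set $\{S\le2/\eta,\ \langle\nabla L,u(\theta)\rangle=0\}$ is $\{x=0,\ \langle w,v\rangle\le0\}$. Projected gradient descent therefore stays at the origin, so the coefficients are exactly frozen. SGD on this loss is exactly (2).

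Take $d=1$, $w=1$, $\Gamma=\gamma$, and the four vectors $z_i=(\pm r_0,\pm r_1)$. Batches of size $b$ drawn with replacement give

$$a^2=r_0^2/b,\qquad T=r_1^2/(b\gamma).$$

By Theorems 3 and 5, as $a\to0$ the ratio $g/(a^2/2)$ tends to

- $+1$ if $\gamma=a^3$ and $T=0$;
- $-1$ if $\gamma=1$ and $T=0$;
- $-\infty$ if $\gamma=1$ and $T=3/4$;
- $+\infty$ if $\gamma=1$ and $T=2$.

For a given $a$, these four problems have the same $\eta,\alpha,\beta,\sigma_u$. The last three also have the same full-batch loss. Thus even the whole loss landscape, together with $\eta$ and $\sigma_u$, determines neither the sign nor the order of the gap.

## 6 Related Work

**Edge of Stability.** Damian et al. (2023) introduced the predicted dynamics and the conserved quantity of the undamped planar flow, on which our function $\mathcal H$ in Appendix A is based. The closest work is Liao et al. (2026), whose setting and scaling we adopt. Our results do not contradict their gap theorem, since our examples violate its kernel condition. Central flows (Cohen et al., 2025) describe the averaged motion of GD. Berthier (2026) derives them perturbatively, and Triggiano (2026) proves averaging principles for them. The gap is a finer quantity than this leading-order motion.

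**Batch Size and Sharpness.** Andreyev and Beneventano (2025) explain the suppression of sharpness through mini-batch curvature. Schmid and Murray (2026) use a Gaussian closure and find that curvature fluctuations lower the threshold. Xu et al. (2026) study a solvable model in which the noise structure decides whether SGD prefers flat or sharp solutions. Our reversal occurs at a fixed reference point, with one unstable eigenvalue and identical sample Hessians. We know of no earlier result that gives this reversal, its threshold, or the exponents of Theorem 5.

**Tools from Stochastic Dynamics.** When $\Gamma w=0$ and $Q=0$, the pair $(X,Y)$ is the adaptive Langevin thermostat of Jones and Leimkuhler (2011). Its invariant law $\mathcal N(0,1)\otimes\mathcal N(-a^2/2,1)$ agrees with (1). Our moment identities are stationarity relations in the sense of Yaida (2019). The modified energy in Appendix B is a standard hypocoercivity device (Villani, 2009). The Fisher information identity in Appendix C appears in Bedrossian et al. (2022, Proposition 1.4), and we include a proof for our setting.

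Non-integer powers of weak additive noise are known in random multiplicative processes (Nakao, 1998) and have an analogue in random matrix products (Derrida and Hilhorst, 1983). The temperature $T$ is the ratio of zero-frequency noise to mean growth rate that controls on-off intermittency (Aumaître et al., 2005). Our tail estimate uses the theory of Kesten (1973) and Goldie (1991), which Gürbüzbalaban et al. (2021) applied to SGD iterates.

## 7 Conclusion

For noise along the top eigenvector, the formula $\eta\beta\sigma_u^2/(4\alpha)$ extends to the range $\lambda\ll\Delta_0\ll\alpha/\lambda$ and no further. For any fixed violation of the kernel condition by a positive semidefinite Hessian, the large-batch gap is the negative of the formula. Noise in the other directions can also change the exponent.

These results concern a frozen reference point in fixed dimension, with $\epsilon\to0$ taken first. The noise is additive at leading order, so large mini-batch curvature fluctuations are excluded. We have not determined the order of the gap at $T=1$, and we report no experiments on neural networks.

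## Appendix A: Proof of the Diffusion Limit

In the appendices, $(x,v)$ denotes a state of (3), and $y=\langle w,v\rangle$. Let $\mathcal L$ be the generator of (3) and $\mathsf f$ its drift. Direct calculation gives

$$\mathcal L\,\tfrac12(x^2+|v|^2)=y-\langle v,\Gamma v\rangle+\tfrac12(a^2+\operatorname{tr}Q), \tag{6}$$

so (3) has a unique global solution. For $x\ne0$ define

$$\mathcal H=\tfrac12(x^2-1)-\log|x|+\tfrac12|v|^2,\qquad\text{so that}\qquad \mathsf f\cdot\nabla\mathcal H=-\langle v,\Gamma v\rangle. \tag{7}$$

This function has compact sublevel sets, is nonnegative, and vanishes only at $(\pm1,0)$.

**Lemma 1 (Moments).** *Fix $\Gamma\succ0$ and a bound on $a^2+\operatorname{tr}Q$. Equilibria exist, and all of them satisfy $\mathbb E_\mu e^{c|Z|^2}\le C$. We have $\mathbb E_\mu\mathcal L\phi=0$ for every $\phi\in C^2$ that grows at most exponentially, together with its first two derivatives. In particular,*

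$$\mathbb E_\mu X^2=1+g/\chi,\qquad g=\tfrac12(a^2+\operatorname{tr}Q)-\mathbb E_\mu\langle V,\Gamma V\rangle. \tag{8}$$

*Proof.* For $U=\frac12x^2+\frac12|v+w|^2$,

$$\mathcal LU=1-x^2+y-\langle v+w,\Gamma v\rangle+\tfrac12(a^2+\operatorname{tr}Q)\le C-cU .$$

Since $|\nabla U|^2=2U$, a small $c_1>0$ gives $\mathcal Le^{c_1U}\le C-e^{c_1U}$. Hence

$$\mathbb Ee^{c_1U(Z_t)}\le e^{-t}e^{c_1U(Z_0)}+C. \tag{9}$$

The Krylov–Bogoliubov argument gives existence. For any equilibrium and any $M$, invariance and Jensen's inequality give $\mu(e^{c_1U}\wedge M)\le\mu((e^{-t}e^{c_1U}+C)\wedge M)$. Let $t\to\infty$ and then $M\to\infty$ to get the moment bound.

Itô's formula and stationarity now give $\mathbb E_\mu\mathcal L\phi=0$. Finally, (8) follows from $\mathcal L\langle m,v\rangle=-y+\chi(1-x^2)$ and from (6). ∎

*Proof of Theorem 1.* Work where $|Z^\epsilon_j|\le R$. We have $\langle u,\nabla^3L(u,v_j)\rangle=y_j$. By symmetry of $\nabla^3L$ and Assumption 2, the remaining part of $\nabla^3L(u,v_j)$ is $O(\epsilon\sqrt\beta\delta)$. Taylor expansion therefore gives

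$$\nabla L(\theta_j)=\Big(\frac2\eta+y_j\Big)x_ju+H^\perp v_j+\frac{x_j^2-\delta^2}2\nabla S^\perp+O(\epsilon\sqrt\beta\delta^2+\eta\beta\delta^3).$$

Since $\eta\sqrt\beta\delta=\sqrt2\epsilon$, the error is $O(\epsilon^2\delta/\eta)$. Thus, uniformly on the ball,

$$Z^\epsilon_{j+1}-Z^\epsilon_j=\epsilon\,\mathsf f(Z^\epsilon_j)+o(\epsilon)+\sqrt\epsilon\,\big((-1)^j\langle u,\bar\xi_j\rangle,\,-\sqrt2\,\bar\xi_j^\perp\big).$$

Stop the process when it leaves the ball. Up to that time, the accumulated conditional covariance at time $t$ is $t\operatorname{diag}(a^2,Q)+o(1)$, because the off-diagonal blocks alternate in sign. The fourth-moment bound makes the largest jump vanish in $L^2$. These are the hypotheses of the diffusion approximation theorem (Ethier and Kurtz, 1986, Theorem 7.4.1): locally convergent drift and covariance, vanishing jumps, and a well-posed limit. Convergence in law follows.

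On the ball, $E_j=\nabla^2L(\theta_j)-\nabla^2L(\theta^\star)$ has norm $O(\sqrt\alpha)$. The eigengap at $\theta^\star$ is at least $1/\eta$ for small $\epsilon$. Eigenvalue perturbation gives

$$S(\theta_j)=2/\eta+\langle u,E_ju\rangle+O(\eta\alpha)=2/\eta+y_j+O(\epsilon\sqrt\alpha).$$

As $y_j/\sqrt\alpha=\langle w,\sqrt2v_j/\delta\rangle+o(1)$, the window gap converges.

Now let $\Gamma\succ0$, and let $\mu_\tau$ be the normalized occupation measure of $Z$ on $[0,\tau]$. By (9), the laws of $\mu_\tau$ are tight in the 1-Wasserstein topology. For $\phi\in C_c^\infty$, Itô's formula gives $\mu_\tau(\mathcal L\phi)\to0$ in $L^2$. So every limit law is carried by measures that annihilate $\mathcal LC_c^\infty$. Such measures are invariant, by Echeverría's theorem (Ethier and Kurtz, 1986, Theorem 4.9.17). Since $G_\tau=-\mu_\tau(y)$, the last claim follows. ∎

## Appendix B: Proof of the Reversal Theorem

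By symmetry, take $X_0>0$. The projection of $V$ onto $\operatorname{range}(\Gamma_1)+\mathbb Rw$, together with $X$, solves an equation of the form (3) with the same $Y$. So we may assume that this subspace is $\mathbb R^d$. Let $P$ be the orthogonal projection onto $\operatorname{range}(\Gamma_1)$. Then

$$Pw\ne0,\qquad |v|\le C(|y|+|Pv|),\qquad \langle v,\Gamma v\rangle\ge c\gamma|Pv|^2 .$$

Put $q=\log x$ and $\mathcal D=\{x>0,\ \mathcal H\le4\mathcal H(Z_0)+4\}$. On this compact set, $\mathcal H\asymp q^2+|v|^2$ and $q(x^2-1)\asymp q^2$. All constants below are independent of $\gamma$ and $a$.

*Part A: A strict Lyapunov function.* On $\mathcal D$,

$$
\begin{aligned}
\mathsf f\cdot\nabla\big(q\langle Pw,v\rangle\big)&=y\langle Pw,v\rangle-|Pw|^2q(x^2-1)-q\langle\Gamma w,v\rangle\\
&\le-cq^2+C|Pv|(|q|+|v|),\\
\mathsf f\cdot\nabla(-qy)&=-y^2+q(x^2-1)+q\langle\Gamma w,v\rangle\\
&\le-y^2+Cq^2+C|Pv||q| .
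\end{aligned}
$$

Let $\Xi=q\langle Pw,v\rangle-c_1qy$ with $c_1$ small. Young's inequality gives $\mathsf f\cdot\nabla\Xi\le-c(q^2+|v|^2)+C|Pv|^2$.

Now let $\tilde{\mathcal H}=\mathcal H+c_2\gamma\Xi$ with $c_2$ small. By (7), on $\mathcal D$,

$$\tfrac12\mathcal H\le\tilde{\mathcal H}\le2\mathcal H,\qquad \mathcal L\tilde{\mathcal H}\le-c\gamma\tilde{\mathcal H}+Ca^2,\qquad|\nabla\tilde{\mathcal H}|^2\le C\tilde{\mathcal H}. \tag{10}$$

*Part B: Confinement.* Put $r=\tilde{\mathcal H}/\varrho$. For small $c_3$, (10) gives

$$\mathcal Le^{c_3r}\le\gamma c_3e^{c_3r}(C-cr+Cc_3r)\le C\gamma .$$

Let $\tau_{\mathcal D}$ be the exit time from $\mathcal D$, and let $\mathcal E=\{\tau_{\mathcal D}>\tau\}$. At exit, $\tilde{\mathcal H}\ge\tilde{\mathcal H}(Z_0)+2$. Optional stopping gives $\mathbb P(\mathcal E^c)\le(1+C\gamma\tau)e^{-2c_3/\varrho}$. Also, by (10) and $a^2\tau\ge1$,

$$\mathbb E\int_0^{\tau\wedge\tau_{\mathcal D}}\tilde{\mathcal H}(Z_t)\,dt\le\frac{C(1+a^2\tau)}\gamma\le C\varrho\tau. \tag{11}$$

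*Part C: Balance of the logarithm.* On $\mathcal E$, Itô's formula for $\log X$ reads

$$G_\tau+\frac{a^2}2=-\frac{\log(X_\tau/X_0)}\tau-\frac{a^2}{2\tau}\int_0^\tau(X_t^{-2}-1)\,dt+\frac a\tau\int_0^\tau\frac{dW^0_t}{X_t}.$$

We bound the three terms in $L^1$ on $\mathcal E$. The first is at most $C/\tau\le Ca/\sqrt\tau$. The second is at most $Ca^2\sqrt\varrho$, by $|x^{-2}-1|\le C\tilde{\mathcal H}^{1/2}$, Cauchy–Schwarz and (11). The third is at most $Ca/\sqrt\tau$, by the Itô isometry for the stopped integral. Dividing by $a^2/2$ proves Theorem 2. ∎

## Appendix C: Proof of the Critical Batch Size Theorem

**Lemma 2 (Fisher Information Bound).** *If $\Gamma\succ0$ and $a>0$, then $g+\operatorname{tr}\Gamma\ge a^2/(2\mathbb E_\mu X^2)$.*

*Proof.* Project $V$ onto the span of $w,\Gamma w,\Gamma^2w,\dots$. This preserves $(X,Y)$ and does not increase the trace. So we may assume that the span is $\mathbb R^d$.

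We have $[\partial_x,[\partial_x,\mathsf f]]=-2\partial_w$, and $[\partial_e,\mathsf f]=x\langle w,e\rangle\partial_x-\partial_{\Gamma e}$ for $e\in\mathbb R^d$. Hence $\partial_x$ and its iterated brackets with $\mathsf f$ span at every point. By Hörmander (1967), $\mu$ has a smooth density $\pi$. It solves $\operatorname{div}(\mathsf A\nabla\pi-\mathsf f\pi)=0$, where $\mathsf A=\frac12\operatorname{diag}(a^2,Q)$.

Take a continuous $\vartheta:(0,\infty)\to[0,1]$ with compact support. Define $h$ by $h(0)=h'(0)=0$ and $h''(r)=\vartheta(r)/r$. Then $0\le h(r)\le C_\vartheta r$ and $rh'(r)-h(r)=\int_0^r\vartheta$. The chain rule gives

$$\operatorname{div}\big(\mathsf A\nabla h(\pi)-\mathsf fh(\pi)\big)=\vartheta(\pi)\frac{\langle\mathsf A\nabla\pi,\nabla\pi\rangle}\pi+(y-\operatorname{tr}\Gamma)\int_0^\pi\vartheta .$$

Integrate against smooth cutoffs that increase to $1$, moving all derivatives on the left onto the cutoff. The left side tends to $0$ by Lemma 1. Then let $\vartheta\uparrow1$. Monotone and dominated convergence give

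$$g+\operatorname{tr}\Gamma=\int_{\pi>0}\frac{\langle\mathsf A\nabla\pi,\nabla\pi\rangle}\pi\ge\frac{a^2}2\int_{\pi>0}\frac{(\partial_x\pi)^2}\pi .$$

Finally, $1=(\int x\,\partial_x\pi)^2\le\mathbb E_\mu X^2\int_{\pi>0}(\partial_x\pi)^2/\pi$. ∎

**Lemma 3 (Concentration Forces Reversal).** *Consider a sequence in (4) with $\Gamma_1\succ0$, $a$ bounded, and $\mathbb E_\mu|V|^2\to0$. Then $\limsup g/(a^2/2)\le-1$.*

*Proof.* Let $\varphi(x)=(x^2-1)/(x^2+1)$. Applying Lemma 1 to $y\varphi(x)$ gives

$$\mathbb E_\mu\frac{(X^2-1)^2}{X^2+1}=\mathbb E_\mu\Big[Y^2X\varphi'(X)-\langle\Gamma w,V\rangle\varphi(X)+\frac{a^2}2Y\varphi''(X)\Big].$$

The right side tends to $0$, since $\varphi$, $x\varphi'$ and $\varphi''$ are bounded. So $\mu$ concentrates at $(\pm1,0)$.

Choose a smooth $h$ with $0\le h'\le1$, $h'=1$ on $[0,1]$, and $h'=0$ on $[2,\infty)$. Then $\psi=h(\mathcal H)$ extends smoothly across $x=0$. Its Hessian is bounded and equals $\operatorname{diag}(2,\mathrm{Id})$ at $(\pm1,0)$. By (7) and Lemma 1,

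$$
\begin{aligned}
\mathbb E_\mu\langle V,\Gamma V\rangle&\ge\mathbb E_\mu\big[h'(\mathcal H)\langle V,\Gamma V\rangle\big]\\
&=\frac{a^2}2\mathbb E_\mu\big[\partial_x^2\psi+\operatorname{tr}(Q_1\nabla_v^2\psi)\big]=\frac{a^2}2\big(2+\operatorname{tr}Q_1+o(1)\big).
\end{aligned}
$$

Substitute this into (8). ∎

*Proof of Theorem 3.* The inequality in part 1 follows from Lemma 2 and (8). If $g\le0$, its left side is at most $\operatorname{tr}\Gamma$, which gives the sign claim.

If part 2 fails, there is a sequence with $a^2/\gamma\to0$ and $g>-a^2/4$. Then (8) gives $\mathbb E_\mu|V|^2\le Ca^2/\gamma\to0$. This contradicts Lemma 3.

For part 3, Cauchy–Schwarz gives $\langle v,\Gamma v\rangle\ge y^2/\chi$. By (8), $g\le a^2/2-g^2/\chi$, so $g\le g_*$. Part 1 then gives $g+\operatorname{tr}\Gamma\ge(a^2/2)/(1+g_*/\chi)=g_*$.

Since $\chi$ is a constant multiple of $1/\gamma$, we have $g_*/(a^2/2)\to1$ if and only if $a^2\gamma\to0$. With the two-sided bound, this proves sufficiency.

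Conversely, suppose that $g/(a^2/2)\to1$. As $g\le g_*\le a^2/2$, we get $a^2\gamma\to0$. If $a^2/\gamma$ were bounded along a subsequence, (8) would give $\mathbb E_\mu\langle V,\Gamma V\rangle=o(a^2)=o(\gamma)$ there. Then $\mathbb E_\mu|V|^2\to0$, again contradicting Lemma 3. ∎

## Appendix D: Proof of the Exact Gap Formula

### D.1 The Exponential Functional

Put $m_t=m-e^{-\Gamma t}m$ and $M_t=\chi t+\langle m,Q^{1/2}W_t\rangle$. Thus $M$ is a Brownian motion with drift $\chi$ and variance $2T\chi$ per unit time. Linearity of the free dynamics gives

$$A^v_t=A^0_t+\langle m_t,v\rangle,\qquad A_t^v=M_t-\langle m,\bar V_t-v\rangle,\qquad k(t)=\langle w,m_t\rangle\in[0,\chi]. \tag{12}$$

Let $\lambda_0>0$ be the least eigenvalue of $\Gamma$, and put $\mathcal R=\int_0^\infty e^{-\lambda_0t-2A^0_t}dt$. Since $|m-m_t|\le Ce^{-\lambda_0t}$,

$$e^{-C|v|}I^0\le I^v\le e^{C|v|}I^0,\qquad \big|I^v-e^{-2\langle m,v\rangle}I^0\big|+(\chi I^v-J^v)\le Ce^{C|v|}\mathcal R. \tag{13}$$

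Let $\nu=1/(2T)\in(0,\infty]$.

**Lemma 4 (Moments).** *Let $0<r\le1$. Then $\mathbb E(I^0)^r<\infty$ if $r<\nu$, and $\mathbb E\mathcal R^r<\infty$ if $r\le\nu$. All negative moments of $I^0$ are finite.*

*Proof.* By (12), $I_j:=\int_j^{j+1}e^{-2A_t^0}dt$ is at most $e^{-2M_j}$ times

$$\sup_{j\le t\le j+1}\exp\big(-2(M_t-M_j)+2\langle m,\bar V_t\rangle\big).$$

Each moment of this supremum is bounded uniformly in $j$. Hölder's inequality, with the exponent on the first factor tending to $1$, gives

$$\limsup_j\, j^{-1}\log\mathbb EI_j^r\le-2r\chi(1-2Tr).$$

Now sum $(I^0)^r\le\sum_jI_j^r$ and $\mathcal R^r\le\sum_je^{-r\lambda_0j}I_j^r$. For negative moments, Jensen's inequality gives $I^0\ge\exp(-2\int_0^1A^0_t\,dt)$, and the exponent is Gaussian. ∎

### D.2 Proof of Theorem 4

The function $F$ is odd, is positive on $(0,\infty)$, and satisfies $D=1-zF$. Integration by parts gives $F(z)=z^{-1}+z^{-3}+3z^{-5}+O(z^{-7})$. Therefore

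$$D(z)\sim-z^{-2},\qquad D'(z)\sim2z^{-3}\qquad(z\to\infty). \tag{14}$$

We build a smooth replacement for $\log|x|$. For $r>0$ put

$$\ell(x,r)=\tfrac12\log r+\int_0^{x/\sqrt r}F(t)\,dt,\qquad \Phi(x,v)=\mathbb E\,\ell(x,a^2I^v).$$

Then $\partial_r\ell=D(x/\sqrt r)/(2r)=\frac12\partial_x^2\ell$. So for a standard normal $\mathsf N$ and $s>0$,

$$\mathbb E\,\ell(x+\sqrt s\,\mathsf N,r)=\ell(x,r+s),\qquad \ell(sx,s^2r)=\log s+\ell(x,r). \tag{15}$$

*Part A: Regularity.* By (12), the first two derivatives of $\Lambda(v)=\frac12\log I^v$ are bounded by deterministic constants, and $\partial_w\Lambda=-J^v/I^v$.

Put $z=xe^{-\Lambda}/a$. The first and second derivatives of $\ell(x,a^2e^{2\Lambda})$ in $(x,\Lambda)$ are

$$\frac{e^{-\Lambda}F(z)}a,\qquad D(z),\qquad \frac{e^{-2\Lambda}D(z)}{a^2},\qquad \frac{e^{-\Lambda}D'(z)}a,\qquad -zD'(z).$$

The functions $F,D,D',zD'$ are bounded. Lemma 4 and (13) therefore justify differentiation under the expectation. So $\Phi\in C^2$, its derivatives are bounded by $C_ae^{C|v|}$, and

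$$\partial_w\Phi(x,v)=-K(x/a,v).$$

*Part B: A Poisson equation.* Let $d\bar X=\bar X\langle w,\bar V\rangle dt+a\,dW^0$ with $\bar X_0=x$. The pair $(\bar X,\bar V)$ has generator $\mathcal L^0=\mathcal L+x^2\partial_w$.

Write $A=A^v$ and $I_{[0,t]}=\int_0^te^{-2A_s}ds$. Given $W$, the variable $\bar X_t$ has the law of $e^{A_t}(x+a\sqrt{I_{[0,t]}}\,\mathsf N)$. Also $I^v=I_{[0,t]}+e^{-2A_t}I'$, where, given the past at time $t$, $I'$ is a fresh copy of the functional started at $\bar V_t$. By (15),

$$
\begin{aligned}
\mathbb E\,\Phi(\bar X_t,\bar V_t)&=\mathbb E\,\ell(\bar X_t,a^2I')\\
&=\mathbb EA_t+\mathbb E\,\ell\big(x+a\sqrt{I_{[0,t]}}\,\mathsf N,\ a^2e^{-2A_t}I'\big)=\mathbb EA_t+\Phi(x,v).
\end{aligned}
$$

The process $\bar X$ has all polynomial moments and $\bar V$ is Gaussian, so Dynkin's formula applies. Differentiating at $t=0$ gives $\mathcal L^0\Phi=y$.

Hence $\mathcal L\Phi=y+x^2K(x/a,v)$. Integrate against $\mu$ and use Lemma 1. ∎

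## Appendix E: Proof of the Phase Diagram

### E.1 The Tail of the Exponential Functional

We use the implicit renewal theorem (Goldie, 1991, Theorem 2.3) in the following form. Let $\mathsf M>0$ and $I\ge0$ be independent. Suppose that $\mathbb E\mathsf M^\nu=1$ for some $\nu>0$, that $\mathbb E\mathsf M^\nu\log^+\mathsf M<\infty$, and that $\log\mathsf M$ is nonarithmetic. If

$$\int_0^\infty|\mathbb P(I>r)-\mathbb P(\mathsf MI>r)|\,r^{\nu-1}dr<\infty, \tag{16}$$

then $r^\nu\mathbb P(I>r)$ has a finite limit as $r\to\infty$.

**Lemma 5 (Tail).** *Let $T\ge1/2$ and $p=1/T$. Put $h_v(r)=r^p\,\mathbb P(\sqrt{I^v}>r)$. Then $h_v\le Ce^{C|v|}$. There is $c_0>0$ such that $h_v(r)\to h_v(\infty):=c_0e^{-p\langle m,v\rangle}$ as $r\to\infty$, locally uniformly in $v$.*

*Proof.* Here $\nu=p/2\le1$. Start $\bar V$ at $0$ and take $\mathsf M=e^{-2M_1}$. This variable is lognormal, with $\mathbb E\mathsf M^\nu=1$. Let $\tilde I^0,\tilde{\mathcal R}$ be the copies of $I^0,\mathcal R$ built from the noise after time $1$. By (12) and (13),

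$$|I^0-\mathsf M\tilde I^0|\le\int_0^1e^{-2A^0_t}dt+Ce^{-2A_1^0+C|\bar V_1|}\tilde{\mathcal R}.$$

The right side has a finite $\nu$-th moment, by Lemma 4 and independence. The integral in (16) is at most

$$\nu^{-1}\mathbb E\big|(I^0)^\nu-(\mathsf M\tilde I^0)^\nu\big|\le\nu^{-1}\mathbb E|I^0-\mathsf M\tilde I^0|^\nu<\infty .$$

So $c_0=\lim r^\nu\mathbb P(I^0>r)$ exists.

To see that $c_0>0$, let $t_j$ be the first time at which $M=-j$. Then $\mathbb P(t_j<\infty)=e^{-2\nu j}$. Put $e_j=\mathbb E[\,|\bar V_{t_j}|\mid t_j<\infty]$. We have $e_1<\infty$ by Cauchy–Schwarz, since $\mathbb P(i\le t_1<i+1)$ decays exponentially and $\sup_{[i,i+1]}|\bar V|$ is bounded in $L^2$. The strong Markov property and linearity give

$$e_{j+1}\le\mathbb E[e^{-\lambda_0t_1}\mid t_1<\infty]\,e_j+e_1 .$$

So $e_*=\sup_je_j<\infty$.

With probability at least $\frac14e^{-2\nu j}$, three events hold together: $t_j<\infty$; $|\bar V_{t_j}|\le2e_*$; and the copy of $I^0$ built after $t_j$ is at least its median. In that case (12) and (13) give $I^0\ge ce^{2j}$. Hence $c_0>0$.

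The claims for general $v$ follow from (13), because $\mathbb P(\mathcal R>r)=o(r^{-\nu})$. ∎

### E.2 Asymptotics of the Kernel

Let $a\to0$ and $Q\to Q_0$. Let $T$ now denote the temperature of $Q_0$, and suppose that $Q\equiv Q_0$ if $T\ge1/2$. This covers all cases of Theorem 5. Define a rate $\omega$ and a limit $\Psi$ as follows, with $p=1/T$ and all functionals computed at $Q_0$.

| | $\omega(a)$ | $\Psi(x,v)$ |
|---|---|---|
| $T<1/2$ | $a^2$ | $-\mathbb EJ^v$ |
| $T=1/2$ | $a^2\log(1/a)$ | $-2\chi h_v(\infty)$ |
| $T>1/2$ | $a^p$ | $p(1-p)\,\chi h_v(\infty)\,\lvert x\rvert^{2-p}\int_0^\infty t^{p-2}F(t)\,dt$ |

**Lemma 6 (Kernel Asymptotics).** *For small $a$, $x^2K(x/a,v)/\omega(a)$ is bounded in absolute value by $C(1+x^2)e^{C|v|}$. It converges to $\Psi$ locally uniformly on $\{x\ne0\}$.*

*Proof. Case $T<1/2$.* By (12), $A^v_t$ is Gaussian with mean $\chi t+O(1+|v|)$. Its standard deviation is at most $\sqrt{\langle m,Qm\rangle t}+O(1)$. So $\mathbb Ee^{-2A^v_t}\le Ce^{C|v|-ct}$ for $Q$ near $Q_0$. It follows that $I^v$ and $J^v$ are $L^1$-continuous in $(v,Q)$, and that $\mathbb EJ^v\le Ce^{C|v|}$.

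With $\zeta=x/(a\sqrt{I^v})$,

$$x^2K(x/a,v)/a^2=\mathbb E[J^v\zeta^2D(\zeta)].$$

The function $\zeta^2D(\zeta)$ is bounded and tends to $-1$ at infinity. If $(x,v)$ converges to a point with $x\ne0$, then $|\zeta|\to\infty$ in probability. Both claims follow.

*Case $T\ge1/2$.* The kernel is even in $z$, so let $z>0$. We first replace $J^v/I^v$ by $\chi$. By (13) and $|D(\zeta)|\le C\min(1,\zeta^{-2})$,

$$\big|K(z,v)-\chi\,\mathbb ED(z/\sqrt{I^v})\big|\le Ce^{C|v|}\,\mathbb E\min(1,\mathcal R/z^2).$$

The last expectation is $O(z^{-p})$ by Lemma 4. If $p<2$, it is $o(z^{-p})$ as $z\to\infty$, by dominated convergence. In both cases it is negligible at rate $\omega$.

Next, $D(\zeta)=-\int_\zeta^\infty D'$ and Fubini's theorem give

$$z^p\,\mathbb ED(z/\sqrt{I^v})=-\int_0^\infty t^pD'(t)\,h_v(z/t)\,dt. \tag{17}$$

If $p<2$, then $t^pD'(t)$ is integrable by (14). By Lemma 5, (17) is bounded by $Ce^{C|v|}$, and it converges as $z\to\infty$ to $h_v(\infty)$ times

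$$-\int_0^\infty t^pD'(t)\,dt=p\int_0^\infty t^{p-1}D(t)\,dt=p(1-p)\int_0^\infty t^{p-2}F(t)\,dt .$$

The boundary terms vanish because $0<p<2$.

Now let $p=2$ and $z\ge2$. The range $t<1$ in (17) contributes $O(e^{C|v|})$. The range $t>z$ contributes $O(1)$, since $h_v(r)\le r^2$. On $[1,z]$ we use $t^2D'(t)\sim2/t$. Thus (17) is bounded by $Ce^{C|v|}\log z$ and is asymptotic to $-2h_v(\infty)\log z$. For $z\le2$, $K$ is bounded.

Setting $z=|x|/a$ completes the proof. ∎

### E.3 Proof of Theorem 5

Take any sequence of parameters as in E.2, with equilibria $\mu$. By Lemma 1, we may pass to a subsequence along which $\mu\Rightarrow\mu_0$, and all functions of exponential growth are uniformly integrable. The identities $\mu(\mathcal L\phi)=0$ pass to the limit. So $\mu_0$ is an equilibrium for $a=0$ and $Q=Q_0$.

*Part A: No mass at $x=0$.* Theorem 4 and Lemma 6 give $|g|\le C\omega(a)\to0$. Hence $\mathbb E_{\mu_0}Y=0$.

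When $a=0$, the sets $\{x=0\}$ and $\{x\ne0\}$ are invariant, so the restriction of $\mu_0$ to each is stationary. On the first set, $V$ follows the free dynamics, and $Y$ has mean $\chi$. On the second,

$$\frac1t\int_0^tY_s\,ds=\frac{\log|X_t|-\log|X_0|}t\longrightarrow0$$

in probability, by stationarity. These averages are uniformly integrable, so $Y$ has mean $0$ there. Therefore $0=\mathbb E_{\mu_0}Y=\chi\,\mu_0(x=0)$.

*Part B: Signs and orders.* By Part A, Theorem 4 and Lemma 6,

$$g/\omega(a)\longrightarrow\mathbb E_{\mu_0}\Psi .$$

On $\{x\ne0\}$, $\Psi$ is strictly negative if $T<1$, zero if $T=1$, and strictly positive if $T>1$. So every sequence has a subsequence along which $g/\omega(a)$ has a finite limit of the stated sign. This proves the table.

*Part C: The constants.* Let $Q_0=2T\Gamma$ with $0\le T<1/2$. We claim that $V\sim\mathcal N(0,T\,\mathrm{Id})$ under $\mu_0$.

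If $T=0$, then $\mathcal H(Z_t)$ is stationary and, by (7), nonincreasing. It is therefore constant, which forces $V=0$.

If $T>0$, then $q=\log|X|$ and $V$ solve

$$dq=\langle w,V\rangle dt,\qquad dV=(1-e^{2q})w\,dt-\Gamma V\,dt+\sqrt{2T\Gamma}\,dW .$$

The terms without $\Gamma$ form a divergence-free field that preserves $\mathcal H$. The other terms preserve $\mathcal N(0,T\,\mathrm{Id})$. So $e^{-\mathcal H/T}dq\,dv$, normalized, is invariant.

This invariant law is unique. Indeed, the process does not explode, so by Girsanov's theorem its transition probabilities are equivalent to those of the linear system without the force $(1-e^{2q})w$. Those are nondegenerate Gaussians. All transition probabilities are thus mutually equivalent, and the claim follows.

Put $\mathcal K(t)=\int_0^tk$. When $v\sim\mathcal N(0,T\,\mathrm{Id})$, the process $\bar V_t-m_t$ is centered and stationary, with covariance $Te^{-\Gamma|t-s|}$. So $A_t$ is Gaussian with mean $\mathcal K(t)$ and variance $2T\mathcal K(t)$. Therefore

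$$\mathbb E_{\mu_0}\Psi=-\int_0^\infty k(t)\,e^{-2(1-2T)\mathcal K(t)}dt=-\frac1{2(1-2T)} .$$

This proves (5). The case $Q_0=0$ gives the last assertion of the theorem. ∎
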